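# LEAVING THE ROLLOUT IN: WHICH POLICIES DO GROUP-ANCHORED CRITICS LEARN?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group-Anchored Value Estimation (GAVE) builds state values for language-model reinforcement learning from two parts: learned history evidence and a leave-one-out estimate of the prompt's success rate. With exact evidence, its value error vanishes as the group size $G$ grows. However, accurate values need not produce a good policy. In this work, we determine which policies are learned when advantages bootstrap from these values. We give an exact formula for the worst-case loss of every leave-one-out prior. For GAVE's smoothed prior, the loss in stochastic environments is at least $1/2$ at every group size, even with exact evidence. The smallest loss achievable by a leave-one-out prior is $(2+o(1))/G$, attained by relabeling two failures as successes. In contrast, the plain group mean, which includes the rollout's own reward, has zero loss at every group size and horizon. Up to discarding groups, it is the only prior with this property. It also yields an exactly unbiased bootstrapped policy gradient without extra rollouts or critic evaluations.

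## 1 INTRODUCTION

Reinforcement learning for large language models usually samples several rollouts per prompt, and recent critics use these groups to improve value estimates. They consistently hide a rollout's own reward from the critic that scores it (Venkatraman et al., 2026; Manvi et al., 2026; Liang et al., 2026). The reason is that a baseline correlated with the action can bias the policy gradient.

GAVE (Anonymous, 2026) follows this practice. It writes the log-odds of success as a prompt prior plus history evidence, learns the evidence, and estimates the prior from the sibling rollouts. Its authors prove that exact evidence gives an expected value error of $O(G^{-1/2})$. The values are then passed to Generalized Advantage Estimation (GAE; Schulman et al., 2016), where, for $\lambda<1$, they serve as targets as well as baselines. This leads us to ask: *if the evidence is learned perfectly, which estimates of the prior lead to a good policy?*

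We call such an estimate an **anchor**. Table 1 summarizes the answer. A noisy leave-one-out anchor distorts values nonlinearly, so the learner cares about when uncertainty is resolved. The distortion is small at each state, but it can undo a long sequence of good decisions. Including the rollout's own reward cancels the distortion exactly. The resulting leakage into the baseline only rescales the advantages at each state.

**Table 1:** Worst-case loss in success probability with exact evidence, for any $\lambda\in[0,1)$. Here $N$ counts successes among the $m=G-1$ siblings, and $R$ is the rollout's own reward.

| Anchor | Worst-case loss | Result |
|---|---|---|
| GAVE: $(N+\alpha)/(m+2\alpha)$ | $\ge 1/2$ for all $G,\alpha$; $\ge 3/4-o(1)$ for $\alpha=1/2$ | Corollary 2 |
| Best leave-one-out anchor | $(2+o(1))/G$ | Proposition 5 |
| Full group: $(N+R)/G$ | **0** | Propositions 1, 2 |

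The lower bounds require $\lambda<1$ and randomness outside the policy's control, such as stochastic tools or users. GAVE's reported experiments use either $\lambda=1$ or deterministic token transitions, so our results do not contradict them.

## 2 PRELIMINARIES

### 2.1 Tasks and Anchored Values

Fix a prompt. A *task* is a finite acyclic Markov decision process with root $s_0$ and terminal reward $R\in\{0,1\}$. Its horizon $T$ is the largest number of actions in a rollout. Terminal states are absorbing and have value $R$. For a policy $\pi$, write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the undiscounted value, action value and advantage. Let $J(\pi)=V^\pi(s_0)$ and $J^*=\max_\pi J(\pi)$.

For $p=J(\pi)\in(0,1)$, GAVE's history evidence and reconstruction map are

$$\Delta^\pi(s)=\operatorname{logit}V^\pi(s)-\operatorname{logit}p,\qquad g(q,\delta)=\frac{qe^\delta}{1-q+qe^\delta}.$$

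We set $g(q,+\infty)=1$ and $g(q,-\infty)=0$ for all $q$. Throughout, the critic is assumed to know $\Delta^\pi$ exactly.

A rollout has $m=G-1\ge1$ independent siblings, of which $N\sim\mathrm{Bin}(m,p)$ succeed. Let $K=N+R$. An *anchor* is a function $q(R,N)\in[0,1]$, and its reconstructed value is

$$\widehat V(s)=g\big(q(R,N),\Delta^\pi(s)\big).$$

A *leave-one-out anchor* depends only on $N$ and takes values in $(0,1)$. GAVE uses $q_\alpha=(N+\alpha)/(m+2\alpha)$ with $\alpha>0$.

### 2.2 Policy Optimization

Fix $\lambda\in[0,1)$. GAE computes

$$\widehat A_t=\sum_{\ell\ge0}\lambda^\ell\big(\widehat V(s_{t+\ell+1})-\widehat V(s_{t+\ell})\big)=(1-\lambda)\sum_{\ell\ge0}\lambda^\ell\,\widehat V(s_{t+\ell+1})-\widehat V(s_t).\tag{1}$$

Let $\bar A^\pi(s,a)$ be its mean when the rollout takes $a$ at $s$ and then follows $\pi$, while the siblings start from the root. We study the tabular update that maximizes the expected KL-penalized surrogate:

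$$\pi_{n+1}(a\mid s)\propto\pi_n(a\mid s)\exp\big(\eta\bar A^{\pi_n}(s,a)\big),\qquad\eta>0.\tag{2}$$

The initial policy has full support and satisfies $0<J(\pi_1)<1$. All iterates inherit both properties.

A policy is *stable* if at every state it uses only actions that maximize $\bar A^\pi(s,\cdot)$. With true advantages, stable policies are optimal. For a given anchor, define

$$W(p)=\sup\{J^*:\text{the task has a stable policy with }J(\pi)=p\},\qquad \Gamma(q)=\sup_{0<p<1}\big(W(p)-p\big).$$

Thus $\Gamma(q)$ is the worst-case loss over all tasks and horizons.

## 3 METHOD

We propose the **full-group anchor** $q=K/G$. It preserves the ordering of actions at every state (Section 3.1), and it is essentially the only anchor with zero loss (Section 3.2). Changing only the baseline then gives an unbiased gradient (Section 3.3).

### 3.1 Full-Group Anchoring

Proposition 1 of Anonymous (2026) states that $g(K/G,\Delta^\pi(s))=P(R=1\mid s,K)$. GAVE uses this quantity in its critic loss and replaces it when computing advantages. We keep it in Eq. (1).

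**Proposition 1 (Full-group anchoring).** *Let $q=K/G$. For every task and every policy with $p\in(0,1)$,*

$$\bar A^\pi(s,a)=\kappa_s\,A^\pi(s,a),\qquad \min\{p,1-p\}\le\kappa_s\le1,$$

*where $\kappa_s$ depends on neither $a$ nor $\lambda$. For every $\eta>0$, the values $J(\pi_n)$ under Eq. (2) are nondecreasing and converge to $J^*$.*

Appendix A.2 contains the proof. At the root, $\kappa_{s_0}=(G-1)/G$, the familiar factor relating group-mean and leave-one-out baselines. The proposition extends this relation to intermediate states and bootstrapped targets. It holds already for $G=2$.

### 3.2 Uniqueness of the Anchor

Setting $q=R$ makes every reconstructed value along a rollout equal to $R$. All its advantages are then zero, which amounts to discarding it. This is the only freedom available.

**Proposition 2 (Zero-loss anchors).** *An anchor satisfies $\Gamma(q)=0$ if and only if there is a nonempty set $S\subseteq\{1,\dots,G-1\}$ such that*

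$$q=K/G\ \text{ when }K\in S,\qquad q=R\ \text{ when }K\notin S.\tag{3}$$

*In particular, $K/G$ is the only zero-loss anchor that depends on $K$ alone.*

We prove this in Appendix A.3. Smoothing the group mean, or leaving the rollout out of it, therefore always creates a suboptimal stable policy in some task.

### 3.3 Unbiased Policy Gradients

When states share parameters, the factors $\kappa_s$ can change the gradient direction. They disappear if the full group supplies the targets and the siblings supply the baseline. Let "in" denote the full-group anchor and "out" any leave-one-out anchor.

**Corollary 1 (Unbiased bootstrapping).** *Let*

$$\widetilde A_t=\widehat A^{\rm in}_t+\widehat V^{\rm in}(s_t)-\widehat V^{\rm out}(s_t).$$

*For any differentiable family of full-support policies with $0<J<1$, the estimator $\sum_t\widetilde A_t\nabla\log\pi(a_t\mid s_t)$ is unbiased for $\nabla J$.*

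The proof is in Appendix A.2. At $\lambda=1$, this formula reduces to GAVE's estimator $R-\widehat V^{\rm out}(s_t)$. Both reconstructions use the same critic output.

## 4 COMPARISON WITH LEAVE-ONE-OUT ANCHORS

### 4.1 Setup

Fix a leave-one-out anchor and $p\in(0,1)$. The anchor multiplies the odds at every state by the random factor $r=\frac{q(1-p)}{p(1-q)}$. Define

$$\phi(v)=\mathbb E\frac{rv}{1-v+rv},\qquad h(v)=\mathbb E\frac1{1-v+rv}.$$

A state of value $v$ has mean reconstructed value $\phi(v)$. The function $\phi$ is strictly increasing and fixes $0$ and $1$. Moreover,

$$\phi(p)=\mathbb Eq,\qquad 1-\phi(v)=(1-v)h(v).\tag{4}$$

The function $h$ is convex. Let $u$ be its largest minimizer on $[0,1]$. All of $\phi$, $h$ and $u$ depend on $p$.

### 4.2 Main Results

**Worst-case loss.** The supremum over all tasks reduces to this one-dimensional convex minimization.

**Proposition 3 (Exact loss).** *For every leave-one-out anchor, $\lambda\in[0,1)$ and $p\in(0,1)$,*

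$$W(p)=\begin{cases}\mathbb Eq/\phi(u),&p\le u,\\ 1,&p>u.\end{cases}$$

**Corollary 2 (Failure of smoothing).** *If a leave-one-out anchor is not identically $p$ and satisfies $\mathbb Eq\le p$, then $W(p)=1$. Hence $\Gamma(q_\alpha)\ge1/2$ for all $G$ and $\alpha$. For $\alpha=1/2$ and fixed $p$,*

$$\lim_{G\to\infty}W(p)=\min\{1,4p\}.$$

Appendices A.4 and A.5 contain the proofs. With GAVE's choice $\alpha=1/2$ and large groups, a policy that succeeds about a quarter of the time can be stable in a task that is solvable almost with certainty.

**Training dynamics.** A poor stable policy can also attract every initialization. Consider a chain with states $1,\dots,T$. At state $t$, *stop* ends the episode and succeeds with probability $v_t$. For $t<T$, *continue* moves to $t+1$.

**Proposition 4 (Convergence to the worst policy).** *Let $q=q_\alpha$ and $b\in(1/2,1)$, and set*

$$c=\frac{(1-\lambda)\,\alpha\,(2b-1)}{(m+2\alpha)\,b(1-b)},\qquad \frac{v_t}{1-v_t}=\frac b{1-b}(1+c)^{t-1}.$$

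*For every $\eta>0$ and every full-support initialization, $J(\pi_n)\to b$, whereas $J^*=v_T$.*

The proof appears in Appendix A.6. For fixed $b$ and $\alpha$, a horizon of $O\big(G\log(1/\varepsilon)/(1-\lambda)\big)$ gives $J^*\ge1-\varepsilon$.

For example, take $G=8$, $\alpha=1/2$ and $b=2/3$. With $\lambda=0$ and $T=50$, training converges to success probability $2/3$ although $J^*>0.99$. With $\lambda=0.995$ and $T=8192$, the GAE parameter and response length in GAVE's mathematics experiments, it converges to $2/3$ although $J^*>0.98$. The full-group anchor converges to $J^*$ in both cases.

### 4.3 The Best Leave-One-Out Anchor

If $u=1$, Proposition 3 says that the loss equals the anchor's bias $\mathbb Eq-p$. This suggests adding just enough optimism to make $u=1$. For $m\ge3$, define

$$q^\dagger=\frac{\min\{N+2,\;m-1\}}{m}.$$

**Proposition 5 (Minimax anchor).** *We have $\Gamma(q^\dagger)\le2/m$, and*

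$$\lim_{G\to\infty}\;G\inf_{q\ \text{leave-one-out}}\Gamma(q)=2.$$

*Moreover, suppose each state has at most $M\ge2$ actions. Run Eq. (2) with $q^\dagger$, a uniform initial policy and $\eta=\sqrt{8\log M/n}$. Then*

$$\min_{j\le n}\big(J^*-J(\pi_j)\big)\le\frac2m+T\sqrt{\frac{\log M}{2n}}.$$

Appendix A.7 gives the proof. For fixed $\alpha$, the anchors $q^\dagger$ and $q_\alpha$ differ by only $O(1/G)$, and both have value error $O(G^{-1/2})$. Their worst-case policy losses nevertheless differ by a factor of order $G$.

## 5 RELATED WORK

**Critics that use rollout groups.** The closest work is GAVE (Anonymous, 2026), to which the decomposition and the group-conditional identity are due. Its guarantees concern value error under a fixed policy. Venkatraman et al. (2026) give conditional independence between the critic's extra input and the action as a sufficient condition for an unbiased baseline. They also record the rescaling between the GRPO (Shao et al., 2024) and RLOO (Ahmadian et al., 2024) baselines. Manvi et al. (2026) propose this independence as a necessary condition, and Liang et al. (2026) enforce it through leave-target-out contexts. Within GAVE's reconstruction, Proposition 2 shows that zero loss requires dependence on the rollout's own reward.

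**Hindsight and approximate policy optimization.** Harutyunyan et al. (2019) and Mesnard et al. (2021) develop estimators that condition on future information, using hindsight distributions or independence constraints to control bias. Full-group anchoring needs neither. General analyses of inexact policy optimization bound the loss by the critic error times a factor that grows with the horizon (Bertsekas & Tsitsiklis, 1996; Agarwal et al., 2021). We obtain the exact worst case for anchored critics and a sharp horizon-free minimax rate. Our finite-time bound uses the state-wise regret argument of Even-Dar et al. (2009).

**Preferences over the timing of uncertainty.** Nonlinear evaluation of continuation values is known to create preferences over when uncertainty resolves (Kreps & Porteus, 1978). Huang et al. (2020) study the time-inconsistent stopping caused by probability distortion. Our chain unravels like the centipede game (Rosenthal, 1981), and our use of concave envelopes follows the treatment of belief martingales by Kamenica & Gentzkow (2011). Here the distortion comes from sampling the prior and changes with the policy.

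## 6 CONCLUSION

We determined how the prior estimate in a group-anchored critic affects the policy learned by bootstrapping. Symmetric leave-one-out smoothing has constant worst-case loss at every group size. The best leave-one-out anchor has loss $(2+o(1))/G$. The full-group mean has zero loss and is essentially unique in this respect.

The results assume binary rewards and exact evidence, and the convergence statements concern expected tabular updates. We ran no experiments, and the size of these effects with learned critics remains to be measured.

## A PROOFS

### A.1 The Mean Advantage

We drop the superscript $\pi$ and write $P_aF(s)=\mathbb E[F(s')\mid s,a]$. A *coin of value $v$* is a state with one action, which ends the episode and succeeds with probability $v$.

For any anchor and $j\in\{0,1\}$, let $q_j=q(j,N)$ and define

$$\phi_j(v)=\mathbb E\,g(q_j,\operatorname{logit}v-\operatorname{logit}p),$$

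$$\psi(v)=v\phi_1(v)+(1-v)\phi_0(v),\qquad \kappa(v)=1-\phi_1(v)+\phi_0(v)\in[0,2].$$

At $v\in\{0,1\}$, we have $\psi(v)=v$ and $\kappa(v)=1$. Also define

$$H(s)=(1-\lambda)\sum_{\ell\ge0}\lambda^\ell\,\mathbb E_\pi[\psi(V(s_{t+\ell}))\mid s_t=s],\qquad U(s)=\sum_a\pi(a\mid s)P_aH(s).$$

Then $H=R$ at terminal states, and elsewhere

$$H(s)=(1-\lambda)\psi(V(s))+\lambda U(s).\tag{5}$$

Given the history up to a state $s'$, the reward is Bernoulli with mean $V(s')$ and is independent of $N$. So $\widehat V(s')$ has conditional mean $\psi(V(s'))$. Given $(s,a)$, the last sum in Eq. (1), with its factor $1-\lambda$, therefore has mean $P_aH(s)$. The baseline has mean

$$Q(s,a)\phi_1(V(s))+(1-Q(s,a))\phi_0(V(s)).$$

Substituting $Q=V+A$ gives

$$\bar A(s,a)=P_aH(s)-\psi(V(s))-\big(1-\kappa(V(s))\big)A(s,a).\tag{6}$$

For leave-one-out anchors, $\psi=\phi$ and $\kappa=1$, so actions are ranked by $P_aH(s)$.

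Finally, write $v=pL/(1-p+pL)$ with $L>0$. Expanding $\psi(v)-v=(1-v)\phi_0(v)-v(1-\phi_1(v))$ gives

$$\psi(v)-v=\frac{L}{1-p+pL}\sum_z\frac{(1-p)\,z\,P(q_0=z)-p\,(1-z)\,P(q_1=z)}{1-z+zL},\tag{7}$$

where $z$ ranges over the finitely many values of the anchor.

### A.2 Proofs of Proposition 1 and Corollary 1

*Proof.* Let $q=K/G$ and $z=k/G$. By exchangeability,

$$(1-p)P(q_0=z)=(1-z)P(K=k),\qquad pP(q_1=z)=zP(K=k).$$

Every numerator in the sum in Eq. (7) vanishes, so $\psi(v)=v$. Since $V(s_t)$ is a martingale under $\pi$, we get $H=V$. Equation (6) becomes $\bar A(s,a)=\kappa(V(s))A(s,a)$.

For finite evidence $\delta$,

$$1-\kappa=\sum_{k=0}^mP(N=k)\Big[g\big(\tfrac{k+1}G,\delta\big)-g\big(\tfrac kG,\delta\big)\Big].$$

The brackets are nonnegative and sum to one. Conditioning on all siblings but one shows that $P(N=k)\le\max\{p,1-p\}$. This proves the bounds on $\kappa$. For infinite evidence, $\kappa=1$.

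Exponential tilting toward larger advantages cannot lower their mean, so $\sum_a\pi_{n+1}(a\mid s)A^{\pi_n}(s,a)\ge0$. Backward induction gives $V^{\pi_{n+1}}\ge V^{\pi_n}$. If $J(\pi_n)\to1$, we are done.

Otherwise $J(\pi_n)$ stays in a compact subset of $(0,1)$, so the factors $\kappa$ have a common positive lower bound. Suppose the values at all successors of $s$ converge to their optimal values. The log-ratio of the probability of a suboptimal action at $s$ to that of an optimal action then eventually falls by at least a fixed positive amount per update. Hence $V^{\pi_n}(s)\to V^*(s)$. Backward induction proves the proposition.

For the corollary, $H=V$ gives $\mathbb E[\widetilde A_t\mid s_t=s,a_t=a]=Q(s,a)-\phi(V(s))$, where $\phi$ belongs to the leave-one-out anchor. The second term does not depend on $a$, so the policy gradient theorem applies. □

### A.3 Proof of Proposition 2

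*Proof.* Suppose Eq. (3) holds. The numerators in Eq. (7) vanish at $z=k/G$ for $k\in S$, as above. They also vanish at $z=0$ and $z=1$, since $q_1\ne0$ and $q_0\ne1$. Thus $\bar A=\kappa A$. Since $S$ is nonempty, $\phi_0(v)>0$ on $(0,1)$, and so $\kappa>0$. Every stable policy is therefore greedy for its true advantages, and hence optimal.

Conversely, suppose $\Gamma(q)=0$. We first show that $\psi(v)=v$ for all $p,v\in(0,1)$. If not, choose $v'\in(0,1)$ such that $v'-v$ has the sign of $\psi(v)-v$ and

$$0<2|v'-v|<(1-\lambda)|\psi(v)-v|.$$

Create a state $s$ with two actions. *Now* ends the episode with success probability $v'$, and *later* moves to a coin of value $v$. By Eqs. (5) and (6),

$$\bar A(s,\text{later})-\bar A(s,\text{now})=(1-\lambda)(\psi(v)-v)+\kappa(V(s))(v-v').$$

This has the sign of $v'-v$, so the worse action is strictly preferred. Let $\pi$ take it. Add a root with one action, which moves to $s$ with probability $\rho=\min\{p,1-p\}$, succeeds with probability $p-\rho V(s)$, and otherwise fails. Then $J(\pi)=p$, and $\pi$ is stable and suboptimal. This is a contradiction.

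The functions $L\mapsto1/(1-z+zL)$ for distinct $z\in[0,1]$ are linearly independent: one is constant and the others have distinct poles. Hence every numerator in the sum in Eq. (7) is zero for every $p$. Taking $z=0$ and $z=1$ shows that $q_1\ne0$ and $q_0\ne1$. For $z\in(0,1)$ and $\theta=p/(1-p)$, we obtain the polynomial identity

$$z\sum_{k=0}^m\binom mk\theta^k\,\mathbf 1\{q(0,k)=z\}=(1-z)\sum_{k=1}^{G}\binom m{k-1}\theta^k\,\mathbf 1\{q(1,k-1)=z\}.$$

The constant and top coefficients force $q(0,0)=0$ and $q(1,m)=1$. For $1\le k\le m$, if either $q(0,k)$ or $q(1,k-1)$ equals some $z\in(0,1)$, then both do, and

$$\frac z{1-z}=\binom m{k-1}\Big/\binom mk=\frac k{G-k}.$$

Otherwise $q(0,k)=0$ and $q(1,k-1)=1$. This is Eq. (3). If $S$ were empty, all advantages in a one-step task with success probabilities $1/3$ and $2/3$ would vanish, making the worse action stable. So $S$ is nonempty. □

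### A.4 Proof of Proposition 3

*Proof.* **A concave majorant.** Equation (4) gives $\phi'=h-(1-v)h'$ and $\phi''=2h'-(1-v)h''$. If $u>0$, then $h'\le0$ on $[0,u]$, so $\phi$ is concave there. Define

$$\bar\phi(v)=\phi(v)\ \text{ for }v\le u,\qquad \bar\phi(v)=1-(1-v)h(u)\ \text{ for }v\ge u.$$

If $0<u<1$, then $h'(u)=0$ and the two pieces have the same slope at $u$. Thus $\bar\phi$ is concave in all cases. By the choice of $u$, we have $\bar\phi\ge\phi$, with strict inequality on $(u,1)$. Since $V(s_t)$ is a martingale, Jensen's inequality gives

$$U(s)\le\bar\phi(V(s))\tag{8}$$

for every policy with $J(\pi)=p$.

**Upper bound.** Assume $p\le u$, since otherwise there is nothing to prove. Let $\pi$ be stable and set $B=\min\{1,H/\phi(u)\}$.

If $V(s)\le u$, Eqs. (5) and (8) give $U(s)\le H(s)\le\phi(V(s))$. If $V(s)>u$, Eq. (5) gives $H(s)\ge\min\{\phi(u),U(s)\}$. Stability gives $P_aH(s)\le U(s)$ for every action. In both cases,

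$$P_aB(s)\le\min\{1,U(s)/\phi(u)\}\le B(s).$$

So $B(s_t)$ is a supermartingale under every policy, and it equals $R$ at termination. Hence $J^*\le B(s_0)\le\phi(p)/\phi(u)$.

**Lower bound.** Hold the function $\phi$ fixed. Call a task together with a policy a *gadget* if the policy maximizes $P_aH$ at every state, with $H$ computed from this $\phi$. Let $w(v)$ be the supremum of $J^*$ over gadgets whose policy has value $v$. Then $W(p)=w(p)$, and a coin shows that $w(v)\ge v$.

For finitely supported random variables $X,Y\in[0,1]$, we claim

$$\mathbb E\phi(X)>\mathbb E\phi(Y)\quad\Longrightarrow\quad w(\mathbb EX)\ge\mathbb Ew(Y).\tag{9}$$

Create a root with two actions. The first draws $X$, passes through $n$ single-action states, and enters a coin of value $X$. The second draws $Y$, passes through $n$ single-action states, and enters a gadget of value $Y$ whose optimum is arbitrarily close to $w(Y)$. The intermediate states record the draw. The two values of $P_aH$ are within $\lambda^n$ of $\mathbb E\phi(X)$ and $\mathbb E\phi(Y)$. For large $n$, choosing the first action gives a gadget of value $\mathbb EX$, which proves the claim.

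For $x\in(u,1)$, take $X\in\{u,1\}$ with mean $x$, so that $\mathbb E\phi(X)=\bar\phi(x)$. By Eq. (9), $w(x)\ge w(y)$ whenever $\bar\phi(x)>\phi(y)$.

Fix $u<v<v'<1$. On $[v,v']$, the difference $\bar\phi-\phi$ has a positive minimum and $\phi$ is uniformly continuous. Hence there is a finite sequence $v=x_0<\dots<x_k=v'$ with $\bar\phi(x_i)>\phi(x_{i+1})$. This gives $w(v)\ge w(v')\ge v'$. Letting $v'\to1$ shows that $w=1$ on $(u,1]$, which settles the case $p>u$.

If $p\le u$, take $x\in(u,1]$, or $x=1$ when $u=1$. Let $X=p$. Let $Y=x$ with probability $\rho<\phi(p)/\phi(x)$, and $Y=0$ otherwise. Equation (9) gives $w(p)\ge\rho$. The supremum over $\rho$ and $x$ is $\phi(p)/\phi(u)$. □

### A.5 Proof of Corollary 2

*Proof.* If $q$ is not identically $p$, then $h$ is strictly convex. If also $\mathbb Eq\le p$, Eq. (4) gives $h(p)\ge1=h(0)$. Hence $u<p$ and $W(p)=1$. This applies to $q_\alpha$ at $p=1/2$.

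Now fix $p$ and $\alpha$, and let $d=q_\alpha-p$. Since $r-1=d/(p(1-p-d))$, Taylor expansion gives

$$\frac1{1-v+rv}=1-\frac{v\,d}{p(1-p)}+\frac{(v^2-vp)\,d^2}{p^2(1-p)^2}+O(|d|^3),$$

uniformly for $v\in[0,1]$ and $|d|\le\min\{p,1-p\}/2$. The complementary event has exponentially small probability, and the left side is always $O(m)$. The binomial moments are

$$\mathbb Ed=\frac{\alpha(1-2p)}m+O(m^{-2}),\quad \mathbb Ed^2=\frac{p(1-p)}m+O(m^{-2}),\quad \mathbb E|d|^3=O(m^{-3/2}).$$

Therefore, uniformly in $v$,

$$mp(1-p)\big(h(v)-1\big)\longrightarrow v^2-\big(\alpha(1-2p)+p\big)v.$$

For $\alpha=1/2$, the limit has the unique minimizer $1/4$, so $u\to1/4$. Also $\phi(v)\to v$ uniformly. Proposition 3 gives the stated limit. □

### A.6 Proof of Proposition 4

*Proof.* Under any policy, $V(t)$ is a mixture of $v_t$ and $V(t+1)\ge v_{t+1}$. Thus $b\le p=V(1)\le V(t)$ for all $t$. For $v\ge p$, convexity of $h$ and Eq. (4) give

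$$\frac{h(v)-1}v\ge\frac{h(p)-1}p=\frac{p-\mathbb Eq_\alpha}{p(1-p)}=\frac{\alpha(2p-1)}{(m+2\alpha)p(1-p)}\ge\frac c{1-\lambda}.$$

Hence $\phi(v)\le v-cv(1-v)/(1-\lambda)$ for $v\ge p$. In particular, $\phi(V)\le V$ at every state, so $U\le V$. By Eq. (5),

$$H(t)\le V(t)-cV(t)(1-V(t)).$$

We show by backward induction that $V^{\pi_n}(t)\to v_t$. This is immediate at $T$. Assume it at $t+1$. The definition of the chain gives $v_{t+1}-v_t=cv_t(1-v_{t+1})$, so

$$\limsup_n\big[\bar A^{\pi_n}(t,\text{continue})-\bar A^{\pi_n}(t,\text{stop})\big]\le v_{t+1}-cv_{t+1}(1-v_{t+1})-v_t<0.$$

By Eq. (2), the probability of continuing at $t$ tends to zero. This completes the induction, and $t=1$ gives the result. □

### A.7 Proof of Proposition 5

*Proof.* **Upper bound.** For $p>1-2/m$, the bound $W(p)-p\le2/m$ is trivial. For $p\le1-2/m$, we show that $u=1$. Proposition 3 then gives $W(p)=\mathbb Eq^\dagger\le p+2/m$.

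Let $\theta=p/(1-p)$, and let $o_k$ be the value of $(1-q^\dagger)/q^\dagger$ when $N=k$. Since $h'(1)=\mathbb E[r^{-2}-r^{-1}]$, the condition $h'(1)\le0$ is equivalent to

$$\sum_{k=0}^m\binom mk\theta^ko_k\ \ge\ \sum_{k=0}^m\binom mk\theta^{k+1}o_k^2.\tag{10}$$

For $1\le k\le m-3$, put $j=m-k\ge3$. Then $o_k=(j-2)/(k+2)$, $o_{k-1}=(j-1)/(k+1)$, and

$$\frac{\binom mko_k}{\binom m{k-1}o_{k-1}^2}=\frac{(j+1)(j-2)}{(j-1)^2}\cdot\frac{(k+1)^2}{k(k+2)}\ge1.$$

So the terms with $k\le m-3$ on the left of Eq. (10) dominate those with $k\le m-4$ on the right. All remaining terms have $o_k=1/(m-1)$. With $y=1/\theta$, their difference is $\theta^{m+1}/(m-1)^2$ times

$$(m-1)y\sum_{j=0}^2\binom mjy^j-\sum_{j=0}^3\binom mjy^j=-1-y+\binom m2y^2+\Big[(m-1)\binom m2-\binom m3\Big]y^3.$$

The cubic coefficient is nonnegative. Since $y\ge2/(m-2)$, we have $\binom m2y\ge m$. The expression is therefore at least $(m-1)y-1>0$, which proves Eq. (10).

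**Finite-time bound.** If some iterate has $J(\pi_j)>1-2/m$, we are done. Otherwise $u=1$ at every iterate, and Eqs. (5) and (8) give $U_j\le H_j$ and $H_j(s_0)\le J(\pi_j)+2/m$. Summing over the decisions of an optimal policy $\pi^*$ and telescoping,

$$\mathbb E_{\pi^*}\sum_t\big[P_{a_t}H_j(s_t)-U_j(s_t)\big]\ge J^*-H_j(s_0)\ge J^*-J(\pi_j)-\frac2m.$$

At each state, Eq. (2) is exponential weights with payoffs $P_aH_j(s)\in[0,1]$. Its regret over $n$ rounds against any action is at most $\log M/\eta+n\eta/8$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). The left side, summed over $j\le n$, is thus at most $T\sqrt{n\log M/2}$. Dividing by $n$ gives the bound.

**Lower bound.** Take leave-one-out anchors along a sequence $m\to\infty$ with $m\Gamma\to C<\infty$. We must show that $C\ge2$. Fix $p_0\in(0,1/4)$ and $\varepsilon\in(0,1)$, and let $I=[p_0,p_0(1+\varepsilon)]$.

For large $m$ and all $p\in I$, we have $W(p)\le p+\Gamma<1$, so $p<u$. Proposition 3 and concavity of $\phi$ on $[0,u]$ give

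$$p+\Gamma\ge\frac{\phi(p)}{\phi(u)}\ge\max\Big\{\mathbb Eq,\ \frac pu\Big\}.$$

Write $d=q-p$ and $v=p_0/(p_0+\Gamma)$. Then $\mathbb Ed\le\Gamma$ and $u\ge v$, so $h'(v)\le0$.

Let $\beta=(v-p)/(p(1-p))$. Since $v\to1$, we have $\beta=(1-o(1))/p$ uniformly on $I$, and $0<\beta\le1/p_0$ for large $m$. Direct substitution gives $1-v+rv=(1-p)(1+\beta d)/(1-q)$. Thus $1+\beta d>0$ and

$$0\le-p(1-p)h'(v)=\mathbb E\,\frac{d\,\big(1-d/(1-p)\big)}{(1+\beta d)^2}\le\mathbb E\,\frac d{(1+\beta d)^2}.$$

It follows that $\Gamma\ge\mathbb Ed\ge\mathbb EF(d)$, where

$$F(d)=d\big(1-(1+\beta d)^{-2}\big)=\beta d^2\big[(1+\beta d)^{-1}+(1+\beta d)^{-2}\big].$$

The first expression shows that $F$ increases with $|d|$ on each side of zero. Let $\tilde q$ be the projection of $q$ onto $I$, and let $\tilde d=\tilde q-p$. Then $\tilde d$ lies between $0$ and $d$, and $|\beta\tilde d|\le\varepsilon$. Hence, for all $p\in I$,

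$$\Gamma\ge\frac{2\beta}{(1+\varepsilon)^2}\,\mathbb E(\tilde q-p)^2.\tag{11}$$

We now use the van Trees inequality (Gill & Levit, 1995). For a smooth prior vanishing at the endpoints of $I$, it bounds the Bayes squared error of any estimator below by $1/(\mathbb E\,\mathcal I(p)+\mathcal I_0)$. Here $\mathcal I(p)$ and $\mathcal I_0$ are the Fisher informations of the model and the prior. In our case $\mathcal I(p)=m/(p(1-p))$, and the squared-cosine prior has $\mathcal I_0\le40/(p_0\varepsilon)^2$. Therefore

$$\max_{p\in I}\mathbb E(\tilde q-p)^2\ge\Big(\frac m{p_0(1-p_0)}+\frac{40}{(p_0\varepsilon)^2}\Big)^{-1}.$$

Substituting into Eq. (11) and letting $m\to\infty$ gives $C\ge2(1-p_0)/(1+\varepsilon)^3$. Letting $p_0,\varepsilon\to0$ gives $C\ge2$. Since $G=m+1$, this and the upper bound prove the stated limit. □
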